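# Predictions at No Cost in Robustness: Randomized Non-clairvoyant Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a non-clairvoyant scheduler can benefit from predictions without giving up any of its worst-case guarantee. For total completion time on one machine, the best competitive ratio without predictions is $2$. Work initiated by Wei and Zhang (NeurIPS '20) has shown that a deterministic algorithm keeping this ratio is no better than $2$-consistent. We prove that randomization removes this obstruction.

Using only a predicted order of the jobs, we give an algorithm that is exactly $2$-robust and $1.182$-consistent. We give a second $2$-robust algorithm whose mean completion time, under a correct prediction, exceeds the optimum by at most three mean job lengths. This additive term is optimal up to a constant factor, and a deterministic algorithm that achieves it on $n$ jobs has robustness $\Omega(\sqrt n)$.

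## 1 Introduction

A scheduler that does not know the lengths of its jobs can ask a learned model which ones are short. If the model is right, running those jobs first is optimal. If it is wrong, one long job can hold up all the others. Round-robin avoids this risk. It ignores the model and stays within a factor $2$ of the optimum, which is the best possible guarantee even with randomization [MPT94].

Learning-augmented algorithms [LV18, PSK18] try to combine these two behaviors. They are judged by their *consistency*, the competitive ratio under a correct prediction, and their *robustness*, the competitive ratio under an arbitrary one. Wei and Zhang [WZ20] asked whether the first must be paid for with the second, and proved lower bounds for ski rental and non-clairvoyant scheduling. The most basic form of their question is this:

> If we insist on the optimal worst-case ratio, can predictions improve the guarantee at all?

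For ski rental the answer is no, with or without randomization: at the optimal robustness, the bounds of [WZ20] force consistency to equal robustness. For deterministic scheduling the answer is also no. Benomar and Perchet [BP26] recently determined the whole deterministic trade-off, and its consistency tends to $2$ as the robustness tends to $2$.

We settle the remaining case, randomized scheduling, where the answer is yes.

1. Robustness exactly $2$ is compatible with consistency $1.182$, and the guarantee degrades continuously with the multiplicative prediction error.
2. Robustness exactly $2$ is compatible with cost $\mathsf{OPT}+3P$ under correct predictions, where $P$ is the total length of the jobs. An additive term of order $P$ is necessary.

When the job lengths are within a constant factor of one another, $P/\mathsf{OPT}=O(1/n)$. On such instances the trade-off disappears to first order, while the ratio $2$ continues to hold on every instance.

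### 1.1 Our results

There are $n$ jobs with unknown lengths $x_1,\dots,x_n>0$, all available at time $0$. They are scheduled preemptively on one machine, and the cost is the sum of their completion times. Let $P=\sum_jx_j$.

The prediction is an order of the jobs, and **we number the jobs in the predicted order**. It is *correct* if $x_1\le\dots\le x_n$. Its *distortion* is
$$\mu=\max_{i\le j}\frac{x_i}{x_j}\ge1 .$$
Predicted lengths $y_j$, as in [WZ20], give a predicted order by sorting. If $x_j/a\le y_j\le bx_j$ for every $j$, then $\mu\le ab$.

A randomized algorithm is *$\gamma$-robust* if $\mathbb E[\mathsf{ALG}]\le\gamma\,\mathsf{OPT}$ for every instance and prediction. It is *$\beta$-consistent* if $\mathbb E[\mathsf{ALG}]\le\beta\,\mathsf{OPT}$ whenever the prediction is correct. The input is fixed before the random choices are made.

**Consistency at optimal robustness.** Our first theorem has no additive term and no assumption on the instance.

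**Theorem 1.1.** *Let $\beta_0=2/(1+3^{-1/3})<1.182$. There is a randomized algorithm such that, for every instance and prediction,*
$$\mathbb E[\mathsf{ALG}]\le\min\{2,\ \beta_0\,\mu\}\cdot\mathsf{OPT}.$$
*In particular, it is $2$-robust and $\beta_0$-consistent.*

By [BP26], a deterministic algorithm needs robustness above $2.8$ to reach this consistency. The most robust setting of the randomized algorithm in [BP26] has robustness about $2.081$ and consistency about $1.585$, and it needs predicted lengths. That paper asks whether randomization helps when only an order is predicted. Theorem 1.1 shows that it does.

**Vanishing loss under correct predictions.** Let $\mathsf{RR}=2\,\mathsf{OPT}-P$ denote the cost of round-robin.

**Theorem 1.2.** *For every integer $k\ge3$ there is a randomized algorithm with the following properties.*

1. *If the prediction is correct, then $\mathsf{ALG}\le\mathsf{OPT}+kP$ with probability $1$.*
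2. *For every instance and prediction, $\mathbb E[\mathsf{ALG}]\le\mathsf{RR}+\frac{2}{k-1}P\le2\,\mathsf{OPT}$.*
3. *If $k=5$ and $n\ge71$, then $\mathbb E[\mathsf{ALG}]\le\bigl(2-\frac2{n+1}\bigr)\mathsf{OPT}$ for every instance and prediction.*

Part 2 compares the algorithm with round-robin instance by instance. Part 3 matches the exact competitive ratio of round-robin on $n$ jobs, which is the endpoint of the curve in [WZ20, Theorem 1.3].

Part 1 needs an exactly correct order. With a larger additive term we can tolerate errors as well.

**Theorem 1.3.** *For every $\varepsilon\in(0,1/2]$ there is a $2$-robust randomized algorithm such that, for every instance and prediction,*
$$\mathbb E[\mathsf{ALG}]\le(1+\varepsilon)\,\mu\cdot\mathsf{OPT}+O\bigl(\varepsilon^{-2}\log(1/\varepsilon)\bigr)\cdot P.$$

**Lower bounds.** Theorem 1.2 needs both its additive term and its randomness, even if exact lengths are predicted.

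**Theorem 1.4.** *Suppose that the algorithm receives predicted lengths.*

1. *For every $n\ge21$ divisible by $3$, there is a correctly predicted $n$-job instance on which every $2$-robust randomized algorithm has $\mathbb E[\mathsf{ALG}]\ge\mathsf{OPT}+P/70$.*
2. *Let $a\ge1$. A deterministic algorithm with $\mathsf{ALG}\le\mathsf{OPT}+aP$ under correct predictions has robustness at least $\frac1{32}\sqrt{n/a}$ on $n$ jobs.*

### 1.2 Related work

Motwani, Phillips and Torng [MPT94] proved that round-robin is $(2-\frac2{n+1})$-competitive and that no randomized algorithm beats $2-\frac4{n+3}$. Purohit, Svitkina and Kumar [PSK18] introduced predictions by sharing the machine between round-robin and the predicted schedule. Order predictions are due to Lindermayr and Megow [LM22]. Our distortion is the order version of a parameter of Azar, Leonardi and Touitou [ALT21].

Wei and Zhang [WZ20] proved the first lower bounds and solved the case of two jobs. Their scheduling adversary is built from the run of the algorithm, so those bounds apply to deterministic algorithms. Better deterministic trade-offs appear in [BCLS25, LCL26]. Benomar and Perchet [BP26] showed that the optimal deterministic consistency at robustness $\gamma>2$ is
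$$\gamma\Bigl(1-\bigl(1-\tfrac{\gamma+2}{\gamma^2}\bigr)^{\gamma/(\gamma+2)}\Bigr).$$

Testing a prediction on a random sample of jobs is an established idea [IKMP21, EKMM24]. The closest result is by Benomar, Cosson, Lindermayr and Schlöter [BCLS25, Corollary 3.3]. Their algorithm matches the smaller of $2\,\mathsf{OPT}$ and the cost of the predicted order, up to an additive $O(n^{5/3}\max_jx_j)$. They offer this as evidence that near-perfect consistency and robustness might be compatible. Their bound handles arbitrary errors, but the additive term also enters the robustness and can far exceed $\mathsf{OPT}$. Theorem 1.2 removes it from the robustness and reduces it to $3P\le3n\max_jx_j$ in the consistency.

We borrow several tools. Pairwise delays come from [MPT94]. Giving waiting jobs some early processing, and reverting to a fair policy after an error, appear in [WZ20, BCLS25, BP26]. The decomposition of the cost into layers is used in [BP26]. The proof of Theorem 1.4(2) uses the adversary of [WZ20], applied at a later completion as in [BP26].

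### 1.3 Preliminaries and notations

Jobs may share the machine at rates summing to at most $1$. The *elapsed time* of a job is the processing it has received so far. A job *passes* $u$ when its elapsed time increases through $u$. The rule *shortest elapsed time first* (SETF), applied to a set of jobs, shares the machine equally among the unfinished jobs of that set with least elapsed time.

For $i\ne j$, let $d(i,j)$ be the elapsed time of job $i$ when job $j$ finishes. A schedule without idle time has cost
$$\mathsf{ALG}=P+\sum_{i\ne j}d(i,j),\tag{1}$$
and idle time can only increase the cost. Every pair satisfies $d(i,j)+d(j,i)\ge\min\{x_i,x_j\}$, with equality when jobs are run shortest first.

Let $S(u)$ be the number of jobs longer than $u$. Then $P=\int_0^\infty S(u)\,du$, and
$$\mathsf{OPT}=P+\sum_{i<j}\min\{x_i,x_j\}=\int_0^\infty\frac{S(u)(S(u)+1)}2\,du,\qquad \mathsf{RR}=\int_0^\infty S(u)^2\,du.\tag{2}$$

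## 2 Consistency at Optimal Robustness

Our first algorithm runs the jobs in the predicted order. A random subset of the waiting jobs, the *sentinels*, trails behind at a fixed fraction of the largest elapsed time. The parameters are $p,\theta\in(0,1)$ and an integer $m\ge0$.

> **Shadow$(p,\theta,m)$**
>
> Mark each job independently with probability $p$. At any time, let $v$ be the largest elapsed time of any job, finished or not.
>
> *Stage 1.* For $i=1,\dots,n-m$, make job $i$ the *leader* and the marked jobs $j>i$ the *sentinels*. Run the leader to completion while keeping every sentinel at elapsed time $\theta v$. If a sentinel finishes, end Stage 1 immediately.
>
> *Stage 2.* Run SETF on all unfinished jobs.

In Stage 1 the leader runs alone while its elapsed time is below $v$. Once it reaches $v$, each sentinel runs at $\theta$ times the rate of the leader.

Write $v_i=\max_{h\le i}x_h$ and $v_0=0$. When leader $i$ finishes, $v=v_i$.

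### 2.1 Consistency

**Lemma 2.1.** *If $\mu<1/\theta$, then $\mathbb E[\mathsf{ALG}]\le(1+p\theta)\,\mu\cdot\mathsf{OPT}+mP$.*

*Proof.* For $i<j$ we have $v_i\le\mu\min\{x_i,x_j\}$. Hence $\theta v_i<x_j$, and no sentinel ever finishes. For $i\le n-m$ and $j>i$, it follows that
$$\mathbb E[d(i,j)+d(j,i)]=x_i+p\theta v_i\le(1+p\theta)\,\mu\min\{x_i,x_j\}.$$
A pair among the last $m$ jobs contributes at most $x_i+x_j$, so these pairs contribute at most $mP$ in total. Now apply (1) and (2). ∎

### 2.2 Robustness

Compared with round-robin, the algorithm loses whenever a job passes $u$ while a job shorter than $u$ is unfinished. We pay for these losses in two ways.

- If the short job would already have finished had it been marked, then it was left unmarked. It is unlikely that many such jobs are all unmarked. We charge this loss to the slack $2\,\mathsf{OPT}-\mathsf{RR}=P$.
- Otherwise its length is within a factor $\theta$ of $u$. We charge this loss to the time saved by not starting unmarked jobs.

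Let $\ell_i$ be the elapsed time of job $i$ at the end of Stage 1 if $i$ ever becomes the leader, and let $\ell_i=0$ otherwise. Job $i\le n-m$ becomes the leader unless there are $h<i$ and a marked $j>h$ with $x_j\le\theta x_h$. If it does become the leader, then
$$\ell_i=\min\bigl(\{x_i\}\cup\{x_j/\theta: j>i\text{ is marked}\}\bigr).\tag{3}$$
In particular, *marking another job never increases $\ell_i$*.

For $j>i$ and $0<u<x_i$, define
$$z_{ij}=\min\{x_j,\theta\ell_i\},\qquad F_i(u)=\{j>i:x_j\le\theta u\}.$$
The losses of the first kind are counted by two random variables.

- If $i$ passes $u$ as a sentinel, $K_i(u)$ is the number of unfinished jobs shorter than $u$ at that moment. Otherwise $K_i(u)=0$.
- If $i$ passes $u$ as the leader, $L_i(u)=|F_i(u)|$. Otherwise $L_i(u)=0$.

We ignore the finitely many values of $u$ of the form $x_j$, $\theta x_j$ or $x_j/\theta$.

**Lemma 2.2 (Charging).** *For every instance and prediction,*
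$$\mathbb E[\mathsf{ALG}]-2\,\mathsf{OPT}\ \le\ \sum_i\int_0^{x_i}\Bigl(\mathbb E[K_i(u)+L_i(u)]-1\Bigr)du\ -\ \Bigl(2-p-\frac1\theta\Bigr)\sum_{i<j}\mathbb E[z_{ij}].$$

*Proof.* By (1) and (2),
$$\mathsf{ALG}-2\,\mathsf{OPT}=\sum_{i\ne j}\bigl(d(i,j)-\min\{x_i,x_j\}\bigr)-P.\tag{4}$$
We bound the positive and negative terms of the sum separately.

*Positive terms.* Since $d(i,j)\le x_i$, a positive term equals $d(i,j)-x_j$. This is the measure of the set of $u>x_j$ that $i$ passes while $j$ is unfinished. SETF never allows such a passage, so all of them occur in Stage 1.

Passages by $i$ as a sentinel are counted by $K_i(u)$. Passages by $i$ as the leader have $j>i$, and they are counted by $L_i(u)$ if $x_j\le\theta u$. The remaining ones satisfy $x_j<u<\min\{\ell_i,x_j/\theta\}=z_{ij}/\theta$. As $x_j\ge z_{ij}$, they have measure at most $(1/\theta-1)z_{ij}$. So the positive terms sum to at most
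$$\sum_i\int_0^{x_i}\bigl(K_i(u)+L_i(u)\bigr)du+\Bigl(\frac1\theta-1\Bigr)\sum_{i<j}z_{ij}.\tag{5}$$

*Negative terms.* Assign a *witness* $w(i)$ to every job $i$ that becomes the leader. If $i$ finishes in Stage 1, let $w(i)=i$. Otherwise let $w(i)$ be a sentinel whose completion ends Stage 1, so that $x_{w(i)}=\theta\ell_i$. Different leaders have different witnesses, and always $x_{w(i)}\ge\theta\ell_i$.

If $j>i$ is unmarked, it has not been started when $w(i)$ finishes. The term of the ordered pair $(j,w(i))$ in (4) is therefore $-\min\{x_j,x_{w(i)}\}\le-z_{ij}$. These ordered pairs are distinct, so the negative terms sum to at most
$$-\sum_{i<j}z_{ij}\,\mathbf 1[j\text{ is unmarked}].\tag{6}$$

For any fixed marks of the other jobs, $z_{ij}$ is at least as large when $j$ is unmarked as when it is marked. Hence
$$\mathbb E\bigl[z_{ij}\mathbf 1[j\text{ is unmarked}]\bigr]\ge(1-p)\,\mathbb E[z_{ij}].$$
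Substitute (5) and (6) into (4), take expectations, and write $P=\sum_i\int_0^{x_i}du$. ∎

**Lemma 2.3 (Undetected short jobs).** *Let $\varphi(p)=\max_{a\in\mathbb N}a(1-p)^a$. For every job $i$ and $0<u<x_i$,*
$$\Pr[\ell_i>u]\le(1-p)^{|F_i(u)|},\qquad \mathbb E[K_i(u)]\le p\,\varphi(p),\qquad \mathbb E[K_i(u)+L_i(u)]\le\varphi(p).$$

*Proof.* By (3), the event $\ell_i>u$ requires every job of $F_i(u)$ to be unmarked. This gives the first bound, which also holds conditionally on the mark of $i$. Now condition on that mark and consider two cases.

(i) Suppose $i$ is marked and $u<\theta v_{i-1}$. If $i$ becomes the leader, it does so at elapsed time $\theta v_{i-1}$. Thus $L_i(u)=0$.

Let $h<i$ be the least index with $\theta x_h>u$. If $i$ passes $u$ as a sentinel, it does so when $v$ passes $u/\theta$. At that moment the leader is $h$ and the unfinished jobs are $h,\dots,n$. Those shorter than $u$ form the set $F=\{j>h:x_j<u\}$, which is not random and does not contain $i$. All jobs of $F$ must be unmarked, since every sentinel has elapsed time $u$. The conditional expectation of $K_i(u)$ is therefore at most $|F|(1-p)^{|F|}\le\varphi(p)$.

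(ii) Otherwise $i$ cannot pass $u$ as a sentinel, so $K_i(u)=0$. By the first bound, the conditional expectation of $L_i(u)$ is at most $|F_i(u)|(1-p)^{|F_i(u)|}\le\varphi(p)$.

The two cases prove the third bound. The second follows because case (i) has probability at most $p$. ∎

*Proof of Theorem 1.1.* Run Shadow with $p=1-3^{-1/3}$, $\theta=1/(2-p)$ and $m=0$. Since $a^3\le3^a$ for every integer $a\ge0$, we have $\varphi(p)\le1$. Also $2-p-1/\theta=0$. Lemmas 2.2 and 2.3 now give $\mathbb E[\mathsf{ALG}]\le2\,\mathsf{OPT}$.

Next, $1+p\theta=2\theta=\beta_0$. If $\mu<1/\theta$, Lemma 2.1 gives $\mathbb E[\mathsf{ALG}]\le\beta_0\mu\,\mathsf{OPT}$. If $\mu\ge1/\theta$, then $\beta_0\mu\ge2$, and the same inequality follows from robustness. ∎

Theorem 1.3 follows from the same three lemmas with a small value of $p$. The calculation is in Appendix A.

## 3 An Optimal Additive Guarantee

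Shadow uses a constant fraction of the jobs as sentinels, which costs a constant fraction of $\mathsf{OPT}$. To prove Theorem 1.2 we use only $k$ sentinels. They can miss a large error with constant probability. The algorithm makes up for this by returning to the prediction after each error that it detects.

Call a job $j$ *late* if $x_j<x_h$ for some $h<j$.

> **Sentinels$(k)$**
>
> Draw a uniformly random *ranking* of the jobs.
>
> At any time, the *leader* is the unfinished job of least index. The *sentinels* are the $k$ top-ranked jobs among the other unfinished jobs, or all of them if there are fewer than $k$. The leader and the sentinels are *active*.
>
> Run SETF on the active jobs. Whenever this finishes a late job $j$, perform a *catch-up*: run SETF on all jobs until every unfinished job has elapsed time at least $x_j$. Then resume.

**Ties.** Equal lengths are compared by index, as if job $j$ had length $x_j+j\delta$ for an infinitesimal $\delta$. The algorithm simulates this by treating a completed job as unfinished until its infinitesimal remainder has been scheduled. The perturbation keeps a correct prediction correct. For a fixed ranking and a fixed order of the lengths, the sequence of events is fixed and the cost is linear in $x$. By continuity, we may assume that the lengths are distinct.

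A sentinel that finishes outside a catch-up is late, because the leader is unfinished and has at least the same elapsed time. When the leader finishes, the lengths of all earlier jobs are known. So the algorithm can always tell whether to perform a catch-up. Note also that an active job stays active until it finishes.

### 3.1 Consistency

*Proof of Theorem 1.2(1).* Under a correct prediction no job is late. So there is no catch-up, and the jobs finish in order. When job $i$ finishes, the only later jobs that have been started are the at most $k$ sentinels. A sentinel runs only while its elapsed time is at most that of the current leader, so each has elapsed time at most $x_i$. Thus $\sum_{j>i}d(j,i)\le kx_i$, and (1) gives $\mathsf{ALG}\le\mathsf{OPT}+kP$. ∎

### 3.2 Robustness

The cost of a schedule is the integral over time of the number of unfinished jobs. For $u<x_j$, let $N_j(u)$ be the number of unfinished jobs when $j$ passes $u$. The machine never idles, so
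$$\mathsf{ALG}=\int_0^\infty c(u)\,du,\qquad\text{where}\quad c(u)=\sum_{j:\,x_j>u}N_j(u).\tag{7}$$
By (2), Theorem 1.2(2) follows from a bound on each layer $u$.

**Lemma 3.1 (Cost of a layer).** *For every $u>0$ that is not a job length,*
$$\mathbb E[c(u)]\le S(u)^2+\frac{2S(u)}{k-1}.$$

We first record a fact about random rankings. Write $(t)_k=t(t-1)\cdots(t-k+1)$, and let $\operatorname{top}(G)$ be the set of the $k$ top-ranked jobs of $G$.

**Lemma 3.2.** *Let $G$ be a fixed set of $t\ge k$ jobs, and let $s_1,\dots,s_r$ be a fixed list of other jobs. Let $A$ be the largest $a\in\{0,\dots,r\}$ with $\operatorname{top}(G\cup\{s_1,\dots,s_a\})\subseteq G$. Then $A$ is independent of the ranking induced on $G$, and*
$$1+\mathbb E[A]=\frac t{k-1}\left(1-\frac{(t-1)_{k-1}}{(t+r)_{k-1}}\right)\le\frac t{k-1}.$$

*Proof.* Permuting the jobs of $G$ among their positions in the ranking does not change $A$. This gives independence. For $0\le a\le r$ we have $\Pr[A\ge a]=(t)_k/(t+a)_k$. Sum over $a$, using the telescoping identity
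$$\frac{k-1}{(q)_k}=\frac1{(q-1)_{k-1}}-\frac1{(q)_{k-1}}.\qquad∎$$

*Proof of Lemma 3.1.* Fix $u$ and write $S=S(u)$. Call a job *long* if its length exceeds $u$, and *short* otherwise. The definition of SETF gives two facts.

- **(a)** If a job is processed beyond $u$ outside a catch-up, then all active jobs are long.
- **(b)** If a job is processed beyond $u$ during a catch-up, then all unfinished jobs are long, and the catch-up was triggered by a long job.

Suppose first that $S\le k$. In case (a) there are at most $k$ active jobs, so every unfinished job is active. In both cases, then, at most $S$ jobs are unfinished, and $c(u)\le S^2$. From now on assume $S\ge k+1$.

**Step 1: the schedule of the long jobs.** Let $g_1<\dots<g_S$ be the indices of the long jobs. Put
$$G_i=\{g_{i+1},\dots,g_S\},\qquad T_i=\{g_{i+1}\}\cup\operatorname{top}(G_{i+1}).$$
For $1\le i\le S-k-1$, the set $T_i$ consists of $T_{i-1}\setminus\{g_i\}$ and one new job.

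We divide the start of the schedule into *periods*. Period $0$ begins at time $0$, and each period ends when the next long job finishes. If the job that ends period $i$ is not late and $i<S-k-1$, then period $i+1$ begins. Otherwise period $i$ is the last, and we set $J=i$.

By induction on $i$, the unfinished long jobs in period $i$ are exactly $G_i$, and no long job has yet triggered a catch-up. Indeed, suppose this holds for period $i$. By (a) and (b), all processing beyond $u$ in that period takes place outside catch-ups, with active set $T_i$. The period therefore ends when the shortest job of $T_i$ finishes, and by then every job of $T_i$ has passed $u$. If that job is not late, it is the leader $g_{i+1}$. This completes the induction.

Consequently, the long jobs pass $u$ as follows.

- In period $0$, exactly $k+1$ jobs pass, while $S$ long jobs are unfinished.
- In each period $i=1,\dots,J$, one job passes, while $S-i$ long jobs are unfinished.
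- The other $S-k-1-J$ jobs, if there are any, pass in the catch-up that follows period $J$. By (b), at most $S-J-1$ jobs are then unfinished.

We also need to know which part of the ranking determines $J$. For $1\le i\le S-k-1$,
$$J\ge i\iff x_{g_1}<\dots<x_{g_i}\ \text{ and every job of }\operatorname{top}(G_i)\text{ is longer than }g_i.\tag{8}$$
The forward direction is immediate. Conversely, for $h\le i$ we have $\operatorname{top}(G_h)\subseteq\{g_{h+1},\dots,g_i\}\cup\operatorname{top}(G_i)$. The right side of (8) thus makes $g_h$ the shortest job of $T_{h-1}$, and $g_h$ is not late. In particular, *the event $J\ge i$ depends only on the ranking induced on $G_i$*.

**Step 2: the unfinished short jobs.** For $0\le i\le S-k-1$, list the short jobs of index greater than $g_{i+1}$ as $s_1,s_2,\dots$, in decreasing order of length. This list is not random. Let $A_i$ be the variable of Lemma 3.2 for this list, taking $G=G_i$ if $i\ge1$ and $G=G_1$ if $i=0$.

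We claim that at most $A_i$ short jobs are unfinished when a job passes $u$ in period $i$. At that moment the leader is $g_{i+1}$. So every unfinished short job is on the list, and no job on the list has ever been the leader.

If a listed job has finished, it did so as a sentinel, triggering a catch-up, or during a catch-up. Either way, all shorter jobs have finished too. The unfinished short jobs therefore form a prefix $s_1,\dots,s_a$ of the list. They all rank below the $k$ sentinels, which lie in $G_{i+1}\subseteq G$. Hence $a\le A_i$, as claimed.

**Step 3: the total.** Steps 1 and 2 give
$$\begin{aligned}c(u)&\le(k+1)(S+A_0)+\sum_{i=1}^J(S-i+A_i)+(S-k-1-J)(S-J-1)\\&=S^2-S+(k+1)(1+A_0)+\sum_{i=1}^J\bigl(1+A_i-(S-i-k)\bigr).\end{aligned}$$
To check the equality, compare the two sides at $J=0$ and then compare their increments in $J$.

By (8) and Lemma 3.2, for $i\ge1$ the variable $A_i$ is independent of the event $J\ge i$, and $1+\mathbb E[A_i]\le(S-i)/(k-1)$. Substituting $b=S-i-k$, we obtain
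$$\mathbb E[c(u)]\le S^2-S+(k+1)\bigl(1+\mathbb E[A_0]\bigr)+\sum_{b=1}^{S-k-1}\Pr[J\ge S-k-b]\,\frac{k-b(k-2)}{k-1}.\tag{9}$$
Since $k\ge3$, the numerator $k-b(k-2)$ equals $2$ for $b=1$, is at most $1$ for $b=2$, and is at most $0$ for $b\ge3$. The last sum is thus at most $3/(k-1)$. Finally, $1+\mathbb E[A_0]\le(S-1)/(k-1)$, so
$$\mathbb E[c(u)]\le S^2+\frac{2S-(k+1)+3}{k-1}\le S^2+\frac{2S}{k-1}.\qquad∎$$

This proves Theorem 1.2(2). Part 3 uses the exact formula in Lemma 3.2 and is proved in Appendix B.

## 4 Lower Bounds

### 4.1 The Additive Term Is Necessary

The idea is that a robust algorithm must test a job predicted to be long while many jobs predicted to be short are still waiting.

*Proof of Theorem 1.4(1).* Let $n=3m$ with $m\ge7$. Predict $m$ jobs of length $1$ and $2m$ jobs of length $9/8$. Let $I$ be the instance in which this is correct. Let $I'$ be the instance in which the last $2m$ jobs have length $1/8$ instead.

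Fix the random bits of the algorithm. Let $\tau$ be the first time at which one of the last $2m$ jobs, say $j$, reaches elapsed time $1/8$. The runs on $I$ and $I'$ agree until $\tau$. Let $T$ be the number of unit jobs finished by then.

In $I'$, each of these $T$ jobs delays each of the last $2m$ jobs by $1$, whereas the optimal cost of such a pair is $1/8$. Hence $\mathsf{ALG}(I')\ge\mathsf{OPT}(I')+\frac74mT$. By (2), $\mathsf{OPT}(I')=m^2+5m/8$. Robustness $2$ therefore implies
$$\mathbb E[T]\le\frac{8m+5}{14}.$$

In $I$, let $i$ be one of the other $m-T$ unit jobs. Whichever of $i$ and $j$ finishes first, $d(i,j)+d(j,i)\ge9/8$, whereas the optimal cost of the pair is $1$. Thus
$$\mathbb E[\mathsf{ALG}(I)]-\mathsf{OPT}(I)\ge\frac{m-\mathbb E[T]}8\ge\frac{6m-5}{112}.$$
Since $P=13m/4$ and $m\ge7$, this is at least $P/70$. ∎

### 4.2 Randomization Is Necessary

*Proof of Theorem 1.4(2).* We may assume $n\ge16a$, since otherwise the claimed bound is below $1$. Let $m=\lceil\sqrt{an}\,\rceil$, so that $m\le2\sqrt{an}\le n/2$.

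Run the algorithm on $n$ correctly predicted unit jobs. Let $\tau\ge m$ be the time of the $m$-th completion. Let $U$ be the set of the $n-m$ jobs that finish last, and let $e_j$ be the elapsed time of $j\in U$ at time $\tau$.

Each pair in $U$ has $d(i,j)+d(j,i)\ge1+\min\{e_i,e_j\}$. By the assumed guarantee, these minima sum to at most $an$. Writing $s(u)=|\{j\in U:e_j>u\}|$, we get
$$\int_0^1s(u)^2\,du=\sum_{j\in U}e_j+2\sum_{\{i,j\}\subseteq U}\min\{e_i,e_j\}\le3an.$$

Now keep the prediction and change the length of each $j\in U$ to $\min\{1,e_j+\delta\}$. The run is unchanged until $\tau$, so it costs at least $m(n-m)$. By (2), as $\delta\to0$ the optimum of the new instance tends to at most
$$\int_0^1(m+s(u))^2\,du\le2m^2+6an\le8m^2 .$$
The robustness is therefore at least $(n-m)/(8m)\ge\frac1{32}\sqrt{n/a}$. ∎

## 5 Conclusion

The two problems studied by Wei and Zhang behave differently once randomization is allowed. In ski rental, any gain in consistency costs robustness. In non-clairvoyant scheduling, an algorithm can keep the optimal worst-case ratio and still follow a correct prediction up to an additive $O(P)$, and this order is best possible.

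We have not determined the best multiplicative consistency at robustness $2$. Our results place it strictly above $1$ and below $1.182$. It also remains open whether robustness exactly $2$ is compatible with guarantees in terms of an additive error measure, such as that of [LM22], which would tolerate a few grossly misplaced jobs.

## A Proof of Theorem 1.3

Run Shadow with
$$p=\frac\varepsilon2\le\frac14,\qquad\theta=\frac1{2-2p},\qquad m=\bigl\lceil12\,p^{-2}\ln(1/p)\bigr\rceil .$$

**Robustness.** Here $2-p-1/\theta=p$, so the last term in Lemma 2.2 gives a saving. From the definition of $z_{ij}$,
$$\sum_{j>i}z_{ij}=\theta\int_0^{\ell_i}\bigl(n-i-|F_i(u)|\bigr)\,du .$$
Also $L_i(u)\le|F_i(u)|\,\mathbf 1[\ell_i>u]$. By Lemma 2.2, it suffices to prove the following for every $i$ and $u<x_i$, where $a=|F_i(u)|$:
$$\mathbb E[K_i(u)]+\Pr[\ell_i>u]\,\bigl(a-p\theta(n-i-a)\bigr)\le1.\tag{10}$$

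By Lemma 2.3, the first term is at most $p\,\varphi(p)\le1/e$. The second term vanishes unless $n-i\ge m$, so assume that inequality.

If $a\le pm/3$, then $\theta\ge1/2$ and $n-i-a\ge0$ give
$$a-p\theta(n-i-a)\le a(1+p/2)-pm/2\le0 .$$
Otherwise $a>4p^{-1}\ln(1/p)\ge1/p$. The function $ae^{-pa}$ decreases for $a\ge1/p$. By Lemma 2.3, the second term is then at most
$$ae^{-pa}\le4p^3\ln(1/p)\le4p^2\le\tfrac14 .$$
Since $1/e+1/4<1$, inequality (10) holds, and the algorithm is $2$-robust.

**Dependence on the distortion.** If $\mu<1/\theta$, Lemma 2.1 gives $\mathbb E[\mathsf{ALG}]\le(1+\varepsilon)\mu\,\mathsf{OPT}+mP$. If $\mu\ge1/\theta=2-\varepsilon$, then $(1+\varepsilon)\mu\ge2$, and the same bound follows from robustness. ∎

## B Proof of Theorem 1.2(3)

Let $k=5$ and $n\ge71$. Fix a layer $u$ and use the notation of Lemma 3.1. Put $q=(S+1)/(n+1)$. We have
$$\Bigl(2-\frac2{n+1}\Bigr)\frac{S(S+1)}2=S^2+(1-q)S .$$
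By (2) and (7), it suffices to show that $\mathbb E[c(u)]\le S^2+(1-q)S$. If $q\le1/2$, this follows from Lemma 3.1.

Suppose $q>1/2$, so that $S\ge9$. In the sum in (9), the only positive coefficient is $1/2$, at $b=1$. The coefficient at $b=3$ is $-1$, and it multiplies a probability that is at least as large. So the sum is at most $0$.

The list defining $A_0$ has at most $n-S$ jobs. Lemma 3.2 with $t=S-1$ therefore gives
$$1+\mathbb E[A_0]\le\frac{S-1}4\left(1-\frac{(S-2)_4}{(n-1)_4}\right)\le\frac S4\,(1-\rho^4),\qquad\text{where }\rho=\frac{S-5}{n-4}.$$
Since $n+1\ge72$, we have $\rho\ge q-\frac6{n+1}\ge q-\frac1{12}$. The maximum of $\rho-\frac32\rho^4$ over $\rho\ge0$ is $\frac34\cdot6^{-1/3}<\frac5{12}$. Hence $\frac32\rho^4\ge\rho-\frac5{12}\ge q-\frac12$. Substituting into (9),
$$\mathbb E[c(u)]\le S^2-S+\tfrac32S(1-\rho^4)\le S^2+(1-q)S.\qquad∎$$
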